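\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{The distribution-free value of soft labels in supervised classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $m$ experts vote according to the posterior class probabilities, with overdispersion parameter $\alpha_0$, their votes are worth $\kappa=m(1+\alpha_0)/(m+\alpha_0)$ ground-truth labels to a correctly specified logistic regression. We determine their worth when no model is assumed and any learning method may be used. The benchmark is the best rule in a class of Vapnik--Chervonenkis dimension $d$. If the Bayes error is at most $L$ and the benchmark exceeds it by at most $\Delta$, the minimax regret from $n$ examples is $\{(\Delta+L/\kappa)d/n\}^{1/2}+d/n$, up to universal constants. We also find the exact asymptotic regret under an arbitrary difficulty-dependent labelling mechanism. It is the product of a constant determined by the class and an explicit constant determined by the mechanism. The asymptotic relative efficiency of the votes is therefore exactly $(\Delta+L)/(\Delta+L/\kappa)$, whatever the class. Under misspecification, majority vote has efficiency zero, and posterior sampling is the only harmless way to produce a single noisy label. The finite-sample result extends to correlated labelling errors.
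\end{abstract}

\section{Introduction}
Training labels are often collected from a group of experts, and the experts tend to disagree on the examples that are hard to classify. \citet{ahfock} observed that this noise need not cost anything: a label drawn from the posterior class probabilities has the same joint distribution with the features as the ground-truth label. They modelled the votes of $m$ experts by a Dirichlet-multinomial distribution with overdispersion parameter $\alpha_0$. Under this model, logistic regression on the votes has asymptotic relative efficiency (ARE)
\begin{equation}\label{eq:kappa}
\kappa=\frac{m(1+\alpha_0)}{m+\alpha_0}
\end{equation}
with respect to logistic regression on the ground truth.

That calculation concerns one estimator in one correctly specified model. Someone deciding which labels to collect needs to know what the labels themselves are worth, when each kind is put to its best use and the working model is only approximate. Ahfock and McLachlan also left two problems open. Their model cannot make the votes less informative than the ground truth, and it excludes errors that are correlated across similar examples.

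We study these questions in the distribution-free setting. The error of the best rule in a class is the sum of the Bayes error and an approximation error. Bound these by $L$ and $\Delta$. With ground-truth labels, the difficulty of learning depends only on $\Delta+L$. Our main finding is that group labelling divides $L$ by $\kappa$ and leaves $\Delta$ unchanged. This holds up to universal constants at every sample size, and with the exact constant in large samples, so that
\begin{equation}\label{eq:main}
\mathrm{ARE}=\frac{\Delta+L}{\Delta+L/\kappa}.
\end{equation}
The formula is the same for linear rules, polynomial rules and trees of a given size.

Section~\ref{sec:manual} reviews earlier work and describes the labelling models. Section~\ref{sec:eff} gives the finite-sample regret and then the exact efficiency of a general labelling mechanism, including mechanisms that are worse than the ground truth. Section~\ref{sec:corr} treats correlated errors. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:conc} concludes.

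\section{Manual labelling}\label{sec:manual}
\subsection{Prior work}
Statistical models for several annotators go back to \citet{dawid}. Exact efficiency calculations have relied on a model for the posterior probabilities. Besides \citet{ahfock}, the closest is \citet{cheng}, who compare the full set of votes with the majority vote when the Bayes rule is linear. \citet{menon} explain the benefit of soft labels by the reduced variance of the empirical risk. Unbiased corrections for class-conditional noise are studied by \citet{natarajan} and \citet{vanrooyen}.

For ground-truth labels, the lower bound $\{(\Delta+L)d/n\}^{1/2}+d/n$ is classical \citep[Chapter 14]{dgl}. \citet{hlw} attained it in the noise-free case. In general, empirical risk minimisation misses it by a logarithmic factor \citep{hlz}, and it was attained over the whole range only recently, by \citet{mqz}. Theorem~\ref{thm:finite} contains the expected-error form of that rate as the case $m=1$. Its proof uses the leave-one-out approach of \citet{hlw}. From \citet{mqz} it borrows the idea of bounding leave-one-out conflicts by a Rademacher average over the conflicted coordinates. The additional step here is a decomposition of the unobserved posterior probabilities that separates misspecification from label noise. Our lower bounds hide randomness in a large feature space, as in \citet{bendavid}.

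\citet{kontorovich} obtain exact minimax constants for ground-truth labels on a shattered set. In treatment choice, \citet{hirano} use Gaussian limit experiments to find exact regret for a binary decision, and \citet{athey} relate regret over a VC class to an efficient variance, up to constants. We know of no earlier exact factorisation like Theorem~\ref{thm:exact} for general VC classes, even for ground-truth labels.

\subsection{Label noise}
Let $Y$ be the feature and $Z\in\{-1,1\}$ the ground-truth label. Write $\tau(y)=\pr(Z=1\mid Y=y)$ and $\mu=2\tau-1$. A rule is a function $a$ with values in $[-1,1]$, which assigns $y$ to class $1$ with probability $\{1+a(y)\}/2$. Its error and the Bayes error are
\[
\err(a)=\tfrac12\{1-\E\,\mu(Y)a(Y)\},\qquad \err^*=\tfrac12\{1-\E|\mu(Y)|\}.
\]
Given a class $\cH$ of $\{-1,1\}$-valued rules, put $\err_{\cH}=\inf_{h\in\cH}\err(h)$. Let $\cP$ consist of all distributions of $(Y,Z)$ with
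\[
\err^*\le L,\qquad \err_{\cH}-\err^*\le\Delta .
\]

A \emph{labelling mechanism} is a family of probability mass functions $Q(s\mid t)$ on a finite set, continuous in $t\in[-1,1]$. An example with feature $y$ receives a report $S\sim Q(\cdot\mid\mu(y))$. The ground truth is the mechanism $Q_G(\pm1\mid t)=(1\pm t)/2$. The minimax regret is
\[
R_n(Q)=\inf_{\widehat a}\ \sup_{\cP}\ \{\E\,\err(\widehat a)-\err_{\cH}\},
\]
where $\widehat a$ is any rule constructed from $n$ independent copies of $(Y,S)$. It need not belong to $\cH$.

A function $\psi$ of the report is an \emph{unbiased score} if $\sum_s\psi(s)Q(s\mid t)=t$ for all $t$. Write $v_\psi(t)=\sum_s\psi(s)^2Q(s\mid t)$. Let $\cN$ be the set of nonnegative measures $\nu$ on $[-1,1]$ such that
\begin{equation}\label{eq:N}
\int t\,d\nu=0,\qquad \int|t|\,d\nu\le2\Delta,\qquad \int(1-|t|)\,d\nu\le2L.
\end{equation}
These describe how $\mu$ can be distributed over a region in which the two classes are balanced. Define
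\begin{equation}\label{eq:V}
V(Q)=\inf_{\psi\ \mathrm{unbiased}}\ \max_{\nu\in\cN}\int v_\psi\,d\nu,
\end{equation}
with $V(Q)=\infty$ if there is no unbiased score.

\subsection{Group labelling}\label{sec:group}
For two classes, the mechanism $Q_M$ of \citet{ahfock} is
\[
p\mid Y=y\sim\mathrm{Beta}\big(\alpha_0\tau(y),\alpha_0\{1-\tau(y)\}\big),\qquad S\mid p\sim\mathrm{Binomial}(m,p).
\]
We take $p=\tau$ if $\tau\in\{0,1\}$ or $\alpha_0=\infty$. The soft label $X=2S/m-1$ has conditional mean $\mu$ and conditional variance $(1-\mu^2)/\kappa$, where $\kappa\ge1$. Hence
\begin{equation}\label{eq:var}
\E\,\var(X\mid Y)\le4L/\kappa .
\end{equation}

For $k=0,\dots,m$, the $k$th factorial moment of $S$ is a polynomial in $\tau$ of degree exactly $k$. Distinct functions of $S$ therefore have distinct mean functions, and $X$ is the only unbiased score. Its second moment satisfies
\[
t^2+(1-t^2)/\kappa\le|t|+(1-|t|)/\kappa,
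\]
with equality at $t=0,\pm1$. The maximum in \eqref{eq:V} is attained by masses $\Delta,2L,\Delta$ at $-1,0,1$, and so
\begin{equation}\label{eq:VM}
V(Q_M)=2(\Delta+L/\kappa),\qquad V(Q_G)=2(\Delta+L).
\end{equation}

Throughout, $C,C_0,c_0,c_1$ denote positive universal constants. For $|t|\le1/2$, the Kullback--Leibler divergence between the laws of the $m$ votes at $\mu=t$ and at $\mu=-t$ satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}\le C\min(m,1+\alpha_0)\,t^2\le2C\kappa t^2 .
\end{equation}
Indeed, in the P\'olya urn representation each vote is either a fresh Bernoulli$(\tau)$ draw or a copy of an earlier vote, with copying probabilities free of $\tau$. Data processing gives the bound $Cmt^2$. The votes are also a randomised function of $p$. The laws of $p$ form an exponential family in $\tau$, whose Fisher information is at most $18(1+\alpha_0)$ on $[1/4,3/4]$, because the trigamma function is at most $x^{-1}+x^{-2}$. This gives the other bound.

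\section{Relative efficiency}\label{sec:eff}
\begin{assumption}\label{ass}
We have $\Delta\ge0$, $L>0$ and $\Delta+L<1/2$. The class $\cH$ has VC dimension $d$, with $2\le d<\infty$, and has a countable pointwise dense subclass. For any distinct points $y_0,\dots,y_k$ there are disjoint infinite sets $A_0,\dots,A_k$ such that every sign pattern that $\cH$ gives to the points is given to the sets by some $h\in\cH$ that is constant on each set.
\end{assumption}

The last condition says that the feature space is not essentially discrete, and is used only in lower bounds. It holds for linear and polynomial rules on $\mathbb R^p$: shift each boundary off the points and take small balls around them. The same argument applies to trees.

We use three standard consequences of the VC entropy bound. For the first two see \citet[Sections 2.2, 2.3 and 2.6]{vw}. The third follows from \citet[Corollary 5.1]{cck}.
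\begin{itemize}
\item[(E1)] If $F\subset\{-1,1\}^N$ has VC dimension at most $d$ and the $\epsilon_j$ are independent random signs or standard normal variables, then $\E\max_{f\in F}\sum_j\epsilon_ju_jf_j\le C_0d^{1/2}\|u\|_2$ for all $u$. By symmetrisation, independent centred variables $\xi_j$ satisfy $\E\max_{f\in F}\sum_j\xi_jf_j\le2C_0(d\sum_j\var\,\xi_j)^{1/2}$.
\item[(E2)] Under any probability measure, $\cH$ can be divided into at most $K(\eta,d)$ groups, within each of which any two rules disagree with probability at most $\eta$.
\item[(E3)] Let $|X|\le B$, $h^*\in\cH$ and $0<\eta\le1$. Write $\E_n$ for the mean over $n$ independent copies of $(Y,X)$. Then
\[
\E\sup_{h\in\cH:\ \pr(h\ne h^*)\le\eta}\big|(\E_n-\E)\,X\{h(Y)-h^*(Y)\}\big|
\le CB\left\{\sqrt{\frac{d\eta\log(e/\eta)}{n}}+\frac{d\log(e/\eta)}{n}\right\}.
\]
\end{itemize}

\subsection{Finite samples}
The upper bound rests on a leave-one-out problem. Fix a nonempty $F\subset\{-1,1\}^N$ of VC dimension at most $d$, and a finite set $\mathcal X\subset[-1,1]$. Let $X$ have an arbitrary law $\Lambda$ on $\mathcal X^N$, with mean vector $\mu$. Let $J$ be an independent, uniformly random subset of $\{1,\dots,N\}$, and put
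\[
\Phi=\max_{f\in F}\langle\mu,f\rangle,\qquad D=\|\mu\|_1-\Phi,\qquad
W=\E\max_{f\in F}\sum_{j\in J}(X_j-\mu_j)f_j .
\]
Here $D$ measures misspecification and $W$ measures label noise. Write $X_{-j}$ for $X$ without its $j$th coordinate.

\begin{lemma}\label{lem:loo}
For each $\lambda\in(0,1]$ there are functions $a_j:\mathcal X^{N-1}\to[-1,1]$ such that, for every $\Lambda$,
\begin{equation}\label{eq:loo}
\Phi-\E\sum_j\mu_ja_j(X_{-j})\le\lambda D+4C_0^2d/\lambda+4W .
\end{equation}
\end{lemma}

\begin{proof}
The possible $(a_j)$ form a compact convex subset of a Euclidean space, and each constraint \eqref{eq:loo} is affine. By compactness and the minimax theorem, it suffices to satisfy the average of \eqref{eq:loo} under an arbitrary finitely supported prior on $\Lambda$. From now on, expectations include this prior.

Let $\widehat\mu_j=\E(\mu_j\mid X_{-j})$ and take $a_j=\sign\widehat\mu_j$. The quantity to be bounded is $r=\E\Phi-\sum_j\E|\widehat\mu_j|$. Write $\mu_j^\pm$ for the positive and negative parts of $\mu_j$. Put $B_j^\pm=\E(\mu_j^\pm\mid X_{-j})$ and $B_j=\min(B_j^+,B_j^-)$, and define
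\[
u_j=\frac{B_j}{B_j^+}\,\mu_j^+-\frac{B_j}{B_j^-}\,\mu_j^-\qquad(0/0=0).
\]
Then
\[
\E(u_j\mid X_{-j})=0,\qquad \E|\mu_j-u_j|=\E|\widehat\mu_j|,\qquad \E|u_j|=\E|\mu_j|-\E|\widehat\mu_j|.
\]
Since $|u_j|\le1$, the last identity gives
\begin{equation}\label{eq:self}
\E\|u\|_2^2\le\E\|u\|_1=\E D+r .
\end{equation}

Let $f^*$ maximise $\langle\mu,f\rangle$ over $F$ and let $\widehat f$ maximise $\sum_{j\in J}X_jf_j$, with ties broken in a fixed order. Then
\[
\tfrac12\E\Phi=\E\sum_{j\in J}X_jf_j^*\le\E\sum_{j\in J}X_j\widehat f_j
\le\E W+\tfrac12\sum_j\E|\widehat\mu_j|+\E\sum_{j\in J}u_j\widehat f_j,
\]
where we split $X_j$ as $(X_j-\mu_j)+(\mu_j-u_j)+u_j$. If $j\notin J$, then $\widehat f$ is a function of $(J,X_{-j})$. Therefore $\E\sum_{j\notin J}u_j\widehat f_j=0$.

Let $\epsilon_j=1$ for $j\in J$ and $\epsilon_j=-1$ otherwise. These signs are independent of $u$, so (E1) and \eqref{eq:self} give
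\[
\E\sum_{j\in J}u_j\widehat f_j=\E\sum_j\epsilon_ju_j\widehat f_j\le C_0\{d(\E D+r)\}^{1/2}.
\]
It follows that
\[
r\le2\E W+2C_0\{d(\E D+r)\}^{1/2}\le2\E W+\tfrac\lambda2(\E D+r)+2C_0^2d/\lambda .
\]
If $r>0$, rearranging proves the claim. If $r\le0$ the claim is immediate.
\end{proof}

For the lower bounds we need a way to hide the posterior probabilities. Call a nonempty set $F\subset\{-1,1\}^k$ a \emph{section} of $\cH$ if
\[
F=\{(h(y_1),\dots,h(y_k)):h\in\cH,\ h(y_0)=z\}
\]
for some distinct points $y_0,\dots,y_k$ and some sign $z$.

\begin{lemma}\label{lem:hide}
Suppose that Assumption~\ref{ass} holds, $F$ is a section, and $\theta$ has a finitely supported prior. For each $\theta$, let $\nu_1,\dots,\nu_k$ be nonzero measures on $[-1,1]$, of total mass at most one, such that for some $f\in F$
\[
\sum_c\int(1-|t|)\,d\nu_c<2L,\qquad \sum_c\int(|t|-f_ct)\,d\nu_c<2\Delta .
\]
Consider $n$ independent observations, each equal to $(c,s)$ with probability $\int Q(s\mid t)\,d\nu_c$ and blank otherwise. Put $\bar\mu_c=\int t\,d\nu_c$. Then $R_n(Q)$ is at least the Bayes risk in this experiment for an action $a\in[-1,1]^k$ with loss
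\[
\tfrac12\Big\{\max_{f\in F}\langle\bar\mu,f\rangle-\langle\bar\mu,a\rangle\Big\}.
\]
\end{lemma}

\begin{proof}
Spread the mass of $\nu_c$ uniformly over $\ell$ points of $A_c$. Draw the values of $\mu$ at these points independently from the normalised $\nu_c$. Put the remaining mass at a point of $A_0$, with $\mu=z$.

As $\ell\to\infty$, this random distribution belongs to $\cP$ with probability tending to one, by the law of large numbers. Regret is bounded, so $R_n(Q)$ is at least the smallest average regret, less $o(1)$. If $\pi_0$ is the mass in $A_0$, the average of $\sup_h\E\,\mu h$ given $\theta$ is at least $\pi_0+\max_{f\in F}\langle\bar\mu,f\rangle$.

Among the $n$ training features and the test feature, a point outside $A_0$ is repeated with probability $O(n^2/\ell)$. Up to this error, we may draw $\mu$ afresh for each example. Positions within $A_c$ then serve only as randomisation, and a classifier induces an action $a$ in the stated experiment. Given $\theta$, its average value of $\E\,\mu\widehat a$ is at most $\pi_0+\E\langle\bar\mu,a\rangle$. Let $\ell\to\infty$.
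\end{proof}

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{ass}, for all $n\ge d$, $m\ge1$ and $\alpha_0\in(0,\infty]$,
\[
c_0\left\{\sqrt{\Big(\Delta+\frac L\kappa\Big)\frac dn}+\frac dn\right\}\le R_n(Q_M)\le
C\left\{\sqrt{\Big(\Delta+\frac L\kappa\Big)\frac dn}+\frac dn\right\}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Arrange the training features and the test feature in random order. Let $F$ be the restriction of $\cH$ to these $N=n+1$ points. If the test feature is in position $j$, predict with the function $a_j$ of Lemma~\ref{lem:loo}, applied to the soft labels of the other examples.

Apply \eqref{eq:loo} conditionally on the features, and average. For every $h\in\cH$ we have $\E\Phi\ge N\E\,\mu h$. Consequently $\E D\le2N\Delta$ and, because the test position is uniform,
\begin{equation}\label{eq:transfer}
\E\,\err(\widehat a)-\err_{\cH}\le\lambda\Delta+\frac{2C_0^2d}{\lambda N}+\frac{2\,\E W}{N}.
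\end{equation}
By (E1) and \eqref{eq:var}, $\E W\le4C_0(dNL/\kappa)^{1/2}$. Take $\lambda=\min[1,\{d/(N\Delta)\}^{1/2}]$.

\emph{Lower bound.} Let $y_0,\dots,y_k$ be shattered, with $k=d-1$, and let $\sigma_1,\dots,\sigma_k$ be independent random signs. In the first two constructions, the remaining mass is placed at $y_0$ with $\mu=1$, and the Bayes rule belongs to $\cH$.

First give each $y_c$ mass $1/n$ and set $\mu(y_c)=\sigma_c$. Each point is absent from the sample with probability at least $1/4$. Hence $R_n\ge k/(8n)$.

Next suppose that $nL\ge d$. Give each $y_c$ mass $2L/k$ and set $\mu(y_c)=t\sigma_c$, where $t=c_1\{d/(nL\kappa)\}^{1/2}$. By \eqref{eq:KL}, reversing one sign changes the law of the sample by a divergence of at most $1/2$, if $c_1$ is small enough. By Pinsker's inequality, each sign is then guessed wrongly with probability at least $1/4$. Hence $R_n\ge Lt/2$.

Finally suppose that $n\Delta\ge d$. Use Lemma~\ref{lem:hide}, with $\nu_c$ placing masses $\Delta(1\pm t\sigma_c)/k$ at $\pm1$, where $t=c_1\{d/(n\Delta)\}^{1/2}$. The votes are unanimous, so each report is a single sign with mean $t\sigma_c$. The same testing argument gives $R_n\ge\Delta t/2$.

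If $nL<d$ or $n\Delta<d$, the corresponding term is at most $d/n$. The three bounds together prove the result.
\end{proof}

\begin{remark}
For small $\varepsilon$, the number of examples needed for regret $\varepsilon$ is of order $d/\varepsilon+d(\Delta+L/\kappa)/\varepsilon^2$. Increasing $\kappa$ gives a proportional saving until $\kappa$ reaches $L/(\Delta+\varepsilon)$, and at most a constant factor after that. The classifier uses the value of $\Delta$, but not that of $L$ or $\alpha_0$. Its analysis uses only the first two conditional moments of the soft labels.
\end{remark}

\subsection{Exact asymptotic efficiency}
For a nonempty $F\subset\{-1,1\}^k$ and $w\in(0,\infty)^k$, define the Gaussian regret
\[
G(F,w)=\inf_a\sup_{\theta\in\mathbb R^k}\tfrac12\Big\{\max_{f\in F}\langle\theta,f\rangle-\E\langle\theta,a(T)\rangle\Big\},
\qquad T\sim N(\theta,\operatorname{diag}w),
\]
where $a$ takes values in $[-1,1]^k$. It increases with $F$, and $G(F,\lambda w)=\lambda^{1/2}G(F,w)$. Put
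\[
\gamma(\cH)=\sup\Big\{G(F,w):F\text{ is a section of }\cH,\ \textstyle\sum_cw_c=1\Big\}.
\]
Taking $a(T)$ to maximise $\langle T,f\rangle$ and using (E1) gives $\gamma(\cH)\le C_0d^{1/2}/2$. A shattered pair gives the section $\{-1,1\}$, so $\gamma(\cH)>0$.

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{ass} holds and $\Delta>0$. For every labelling mechanism with an unbiased score,
\[
\lim_{n\to\infty}n^{1/2}R_n(Q)=\gamma(\cH)\,V(Q)^{1/2}.
\]
If there is no unbiased score, then $\inf_nR_n(Q)>0$.
\end{theorem}

\begin{proof}
\emph{No unbiased score.} In this case the function $t$ is not in the span of the functions $Q(s\mid t)$. Let $g$ be its residual after projection onto that span in $L^2[-1,1]$, scaled so that $|g|\le1$. For small $\eta$, the two measures $\eta\{1\pm g(t)\}\,dt$ satisfy the conditions of Lemma~\ref{lem:hide} with $F=\{-1,1\}$. They give the same law to the observations and opposite signs to $\bar\mu$. Thus $R_n(Q)\ge\tfrac\eta2\int tg\,dt>0$ for all $n$.

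\emph{Lower bound.} The set $\cN$ is convex and weakly compact. The integral in \eqref{eq:V} is linear in $\nu$, convex in $\psi$ and continuous in each. By Sion's minimax theorem, some $\nu\in\cN$ satisfies $\inf_\psi\int v_\psi\,d\nu=V(Q)$.

Fix $\delta\in(0,1)$. Put $\nu'=(1-\delta)\nu+\eta\,dt$, with $\eta>0$ so small that both inequalities in \eqref{eq:N} are strict. Let $q(s)=\int Q(s\mid t)\,d\nu'$. After discarding reports that never occur, $q$ is positive. Let $\psi$ minimise $\sum_s\psi^2q$ among unbiased scores. The minimum $V'$ is positive and at least $(1-\delta)V(Q)$.

By minimality, the vector $\psi q$ is orthogonal to every $\phi$ such that $\sum_s\phi(s)Q(s\mid t)\equiv0$. These $\phi$ form the orthogonal complement of the space of vectors $\int Q(\cdot\mid t)g(t)\,dt$ with $g$ continuous. Hence there is a continuous $g$ with
\[
\int Q(s\mid t)g(t)\,dt=\psi(s)q(s)\quad\text{for all }s.
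\]
Summing over $s$ gives $\int g\,dt=\int t\,d\nu'=0$. Multiplying by $\psi(s)$ and summing gives $\int tg\,dt=V'$.

Fix a section $F$ and weights $w$ summing to one. The Gaussian rules form a convex weak$^*$ compact set, on which the regret at each $\theta$ is continuous and affine. By the minimax theorem, there is a finitely supported prior on $\theta$ with Bayes regret at least $G(F,w)-\delta$. For $\theta$ in its support, put
\[
\nu_c=w_c\,\nu'+\theta_c(nV')^{-1/2}g(t)\,dt .
\]
For large $n$ these measures are nonnegative and satisfy the conditions of Lemma~\ref{lem:hide}. They have $\bar\mu_c=\theta_c(V'/n)^{1/2}$, and the observation $(c,s)$ has probability
\[
w_c\,q(s)\left\{1+\frac{\theta_c\,\psi(s)}{w_c(nV')^{1/2}}\right\}.
\]
This multinomial experiment is locally asymptotically normal, with information matrix $\operatorname{diag}(1/w_c)$. Its likelihood ratios with respect to $\theta=0$ converge jointly in law to those of $N(\theta,\operatorname{diag}w)$, and have bounded second moments. The Bayes risks under our finite prior therefore converge. This gives
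\[
\liminf_n n^{1/2}R_n(Q)\ge(V')^{1/2}\{G(F,w)-\delta\}.
\]
Let $\delta\to0$ and take the supremum over $F$ and $w$.

\emph{Upper bound.} Fix an unbiased score $\psi$. Put $X=\psi(S)$, $B=\max|\psi|$ and $V_\psi=\max_{\nu\in\cN}\int v_\psi\,d\nu$. Fix $\delta\in(0,1/4)$ and split the sample into parts of sizes $\lfloor\delta n\rfloor$, $\lfloor\delta n\rfloor$ and $n'$. All $o(1)$ terms below are uniform over $\cP$.

\emph{Step 1: a finite list of rules.} Use (E2) to divide $\cH$ into at most $K$ groups, within which rules disagree on at most a fraction $\eta$ of the first part. From each group take a rule maximising $\sum_jX_jh(Y_j)$ on that part. Let $h^\circ$ be the listed rule with the smallest error, and put $\Gamma=\err(h^\circ)-\err_{\cH}\ge0$.

Choose $h^*\in\cH$ with error within $1/n$ of $\err_{\cH}$. The rule taken from its group has an empirical score at least that of $h^*$. By the Vapnik--Chervonenkis inequality, the two rules disagree with probability at most $2\eta$, except on an event of exponentially small probability. If $\eta$ is small enough in terms of $\delta$, $B$ and $d$, then (E3) gives
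\begin{equation}\label{eq:list}
\E\Gamma\le\delta n^{-1/2}
\end{equation}
for all large $n$. This fixes $K$.

\emph{Step 2: the variance in balanced cells.} The listed rules cut the feature space into at most $2^K$ cells. For a cell $c$, put
\[
\bar\mu_c=\E\{X\,1(Y\in c)\},\qquad v_c=\E\{X^2\,1(Y\in c)\}.
\]
Estimate these by the sample means $\widetilde\mu_c$ and $\widetilde v_c$ from the second part. All estimation errors are at most $n^{-1/4}$, except with probability $o(n^{-1/2})$. Regret is bounded, so we may ignore the exceptional event.

Call $c$ \emph{decided} if $|\widetilde\mu_c|>2n^{-1/4}$, and \emph{balanced} otherwise. Give a decided cell the class $\sign\widetilde\mu_c$, which equals $\sign\bar\mu_c$.

Let $U$ be the union of the balanced cells, and let $\nu(\cdot)=\pr\{\mu(Y)\in\cdot\,,\,Y\in U\}$. Suppose that $\Gamma\le n^{-1/4}$, which has probability $1-o(1)$. Each balanced cell has $|\bar\mu_c|\le3n^{-1/4}$, and $h^\circ$ is constant on cells. Therefore $\int t\,d\nu=o(1)$ and
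\[
\int|t|\,d\nu=\E\{(|\mu|-\mu h^\circ)\,1(Y\in U)\}+o(1)\le2\Delta+o(1).
\]
Also $\int(1-|t|)\,d\nu\le2L$. Every weak limit of such measures belongs to $\cN$, and $v_\psi$ is continuous. Hence
\begin{equation}\label{eq:budget}
\sum_{c\text{ balanced}}v_c=\int v_\psi\,d\nu\le V_\psi+o(1).
\end{equation}
Moreover, $\pr(Y\in U)\le2(\Delta+L)+o(1)<1$, so a decided cell $c^*$ exists. Let $F$ consist of the patterns on the balanced cells of those listed rules that give $c^*$ its decided class. If nonempty, $F$ is contained in a section of $\cH$.

\emph{Step 3: classification of the balanced cells.} Put $\zeta=\delta2^{-K}$, and let $w_c$ be the least multiple of $\zeta$ that is at least $\widetilde v_c+\zeta$. Only finitely many pairs $(F,w)$ can occur. Under \eqref{eq:budget}, $\sum_cw_c\le V_\psi+3\delta$ for large $n$. From the third part of the sample, form
\[
T_c=(n')^{-1/2}\sum_jX_j\,1(Y_j\in c)+(w_c-\widetilde v_c)^{1/2}\xi_c,
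\]
where the $\xi_c$ are independent standard normal variables.

Condition on the first two parts and put $\theta_c=(n')^{1/2}\bar\mu_c$. On the balanced cells, the summands are bounded and have covariance matrix $\operatorname{diag}v-\bar\mu\bar\mu^{\mathsf T}=\operatorname{diag}\widetilde v+o(1)$. The central limit theorem applies uniformly, since the dimension is bounded. The added normal variables have variances at least $\zeta$, so the densities converge as well. By Scheff\'e's lemma, the law of $T-\theta$ is within $o(1)$ of $N(0,\operatorname{diag}w)$ in total variation.

Apply to $T$ a Gaussian rule whose maximum regret is at most $G(F,w)+\delta$, with one change: whenever $|T_c|>M$, give $c$ the class $\sign T_c$. If $F$ is empty or undefined, use $\sign T_c$ throughout. Here $M=3\cdot2^K\sigma^2/\delta$, where $\sigma^2=B^2+1$ bounds the variance of $T_c$ in both the actual and the Gaussian experiment.

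\emph{Step 4: the regret.} Let $\Psi$ be the sum over balanced cells of $|\theta_c|$ times the conditional probability that the class given to $c$ is not $\sign\theta_c$. Then, conditionally on the first two parts,
\begin{equation}\label{eq:decomp}
(n')^{1/2}\{\E\,\err(\widehat a)-\err(h^\circ)\}=\Psi-\tfrac12\sum_{\text{all }c}(|\theta_c|-\theta_ch^\circ_c).
\end{equation}

If $|\theta_c|>2M$, a mistake requires $|T_c-\theta_c|\ge|\theta_c|/2$. By Chebyshev's inequality, such a cell contributes at most $2\sigma^2/M$ to $\Psi$. In particular, $\Psi$ is bounded by a constant free of $n$. The event $\Gamma>n^{-1/4}$ therefore contributes at most $o(1)$ to the expectation of \eqref{eq:decomp}, and we now exclude it.

Suppose first that $h^\circ$ does not give $c^*$ its decided class. The subtracted term in \eqref{eq:decomp} is then at least $|\theta_{c^*}|\ge(n')^{1/2}n^{-1/4}$, so \eqref{eq:decomp} is negative for large $n$.

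Otherwise, the pattern of $h^\circ$ belongs to $F$. For cells with $|\theta_c|\le2M$, passing to the Gaussian experiment changes the contribution to $\Psi$ by $o(1)$. In that experiment, our change to the Gaussian rule creates a mistake only if $|T_c-\theta_c|>M+|\theta_c|$. By Chebyshev's inequality, this costs at most $\sigma^2/M$ per cell. By the choice of $M$, \eqref{eq:decomp} is at most
\[
G(F,w)+2\delta+o(1)\le\gamma(\cH)(V_\psi+3\delta)^{1/2}+2\delta+o(1).
\]
The same bound holds trivially if there are no balanced cells. Combining it with \eqref{eq:list},
\[
\limsup_n n^{1/2}R_n(Q)\le\delta+(1-2\delta)^{-1/2}\{\gamma(\cH)(V_\psi+3\delta)^{1/2}+2\delta\}.
\]
Let $\delta\to0$ and take the infimum over $\psi$.
\end{proof}

Theorems~\ref{thm:finite} and~\ref{thm:exact} show that $\gamma(\cH)$ is of order $d^{1/2}$. Its value cancels when two mechanisms are compared. Let $n_Q(\varepsilon)$ be the least $n$ with $R_n(Q)\le\varepsilon$, and define
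\[
\mathrm{ARE}(Q)=\lim_{\varepsilon\to0}n_{Q_G}(\varepsilon)/n_Q(\varepsilon).
\]
The efficiency \eqref{eq:kappa} has the same interpretation as a ratio of sample sizes.

\begin{theorem}\label{thm:are}
Under the conditions of Theorem~\ref{thm:exact}, every labelling mechanism satisfies
\[
\mathrm{ARE}(Q)=\frac{2(\Delta+L)}{V(Q)},
\]
whatever the class $\cH$. In particular, $\mathrm{ARE}(Q_M)$ is given by \eqref{eq:main}.
\end{theorem}

\begin{proof}
If $V(Q)$ is finite, Theorem~\ref{thm:exact} and the monotonicity of $R_n$ give $n_Q(\varepsilon)\sim\gamma(\cH)^2V(Q)/\varepsilon^2$. Otherwise $n_Q(\varepsilon)=\infty$ for small $\varepsilon$. Now use \eqref{eq:VM}.
\end{proof}

\begin{remark}
As $\Delta\to0$, \eqref{eq:main} tends to $\kappa$. The efficiency found for logistic regression is thus the limiting minimax efficiency for every class satisfying Assumption~\ref{ass}. For $\Delta>0$ there is a further ceiling. Since $v_\psi(t)\ge t^2$, we have $V(Q)\ge2\Delta$, and no mechanism has efficiency above $1+L/\Delta$.
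\end{remark}

\begin{remark}
An unbiased score for a summary of the votes would yield an unbiased score for $S$, which must equal $2S/m-1$. Any summary that merges two vote counts therefore has regret bounded away from zero, however small $\Delta>0$ is. This includes the majority vote when $m\ge3$. The robustness of majority vote found by \citet{cheng} concerns a setting in which the Bayes rule lies in the class.
\end{remark}

\begin{remark}
A single noisy label $S\in\{-1,1\}$ has an unbiased score only if $\E(S\mid\mu=t)=\beta_0+\beta_1t$, with $\beta_1\ne0$ and $|\beta_0|+|\beta_1|\le1$. The score is $(S-\beta_0)/\beta_1$, and \eqref{eq:V} gives $\mathrm{ARE}=\beta_1^2/(1-\beta_0^2)$. This is less than one unless $\beta_0=0$ and $|\beta_1|=1$. Up to exchanging the class names, posterior sampling is therefore the only harmless single-label mechanism. This is a converse to the observation of \citet{ahfock}.
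\end{remark}

\begin{remark}
Suppose that each vote under $Q_M$ is independently reversed with a known probability $\rho<1/2$. The argument of Section~\ref{sec:group} shows that the only unbiased score is $(2S/m-1)/(1-2\rho)$. Its second moment exceeds that for $\rho=0$ by the constant $\{(1-2\rho)^{-2}-1\}/m$. Hence
\[
\frac1{\mathrm{ARE}}=\frac{\Delta+L/\kappa}{\Delta+L}+\frac{4\rho(1-\rho)}{m(1-2\rho)^2}.
\]
The votes are less informative than the ground truth exactly when the right-hand side exceeds one.
\end{remark}

\section{Correlated labelling errors}\label{sec:corr}
Lemma~\ref{lem:loo} does not assume independent labels, so the same classifier applies when the group errs in similar ways on similar examples.

Draw $N=n+1$ independent features. Given these, let the random effects $p_1,\dots,p_N$ have the beta marginals of Section~\ref{sec:group}, joined by an unknown copula that may depend on all the features. We require only that the examples can be divided into $b$ sets, within each of which the random effects are independent. This holds, for example, if they have a dependency graph of degree at most $b-1$. The votes are independent given the random effects. One example, chosen uniformly at random, is withheld for testing.

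Let $R_n^{(b)}$ be the minimax regret over $\cP$ and over these copulas, and put
\[
\kappa_b=\frac{m(1+\alpha_0)}{bm+\alpha_0}.
\]

\begin{theorem}\label{thm:corr}
Under Assumption~\ref{ass}, for $n\ge d$,
\[
R_n^{(b)}\le C\left\{\sqrt{\Big(\Delta+\frac L{\kappa_b}\Big)\frac dn}+\frac dn\right\}.
\]
If $bd\le nL$, the reverse inequality holds with a universal constant $c_0$ in place of $C$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:transfer} still holds. Write
\[
X_j-\mu(Y_j)=\{X_j-(2p_j-1)\}+2\{p_j-\tau(Y_j)\}.
\]
The first terms are centred and independent given the random effects, with mean square at most $4L\alpha_0/\{m(1+\alpha_0)\}$. The second terms are centred given the features, with mean square at most $4L/(1+\alpha_0)$. Apply (E1) to the first terms. Apply it to the second terms separately in each of the $b$ sets, as in the colouring argument of \citet{janson}. The Cauchy--Schwarz inequality gives
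\[
\E W\le4C_0\sqrt{\frac{dNL}{1+\alpha_0}}\,\Big(\sqrt{\alpha_0/m}+\sqrt b\Big)\le4C_0\sqrt{2dNL/\kappa_b}.
\]
Choosing $\lambda$ as before proves the upper bound.

The lower bounds of order $d/n$ and $(\Delta d/n)^{1/2}$ follow from Theorem~\ref{thm:finite}. For the remaining term, use the second construction in its proof with $t=c_1\{d/(nL\kappa_b)\}^{1/2}$. Since $bd\le nL$ and $b\kappa_b\ge1$, we have $t\le c_1$.

Divide the examples with feature $y_c$ into consecutive blocks of size $b$, the last possibly smaller. Give each block one shared random effect, independently across blocks. Collecting the $i$th members of the blocks, for $i=1,\dots,b$, shows that this copula is allowed.

A block is a single group of at most $bm$ votes. By \eqref{eq:KL}, it contributes at most $2Cb\kappa_bt^2$ to the divergence when $\sigma_c$ is reversed. Given that the test feature is $y_c$, the expected number of blocks at $y_c$ is at most
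\[
\frac{1+2nL/k}{b}+1\le\frac{6nL}{bd}.
\]
The total divergence is thus at most $12Cc_1^2$, which is at most $1/2$ for small $c_1$. As before, $R_n^{(b)}\ge Lt/2$.
\end{proof}

\begin{remark}
Correlation does not change the order of the regret while $b\le1+\alpha_0/m$. If $\Delta\le L$, $bd\le nL$ and $b$ is a sufficiently large multiple of $1+\alpha_0$, the votes are less informative than the ground truth for every $m$.
\end{remark}

\section{Numerical illustration}\label{sec:num}
The efficiency \eqref{eq:main} depends on $\Delta$ and $L$ only through the share $\omega=\Delta/(\Delta+L)$ of the error bound that is due to misspecification. Table~\ref{tab} evaluates it for designs considered by \citet{ahfock}, including the values $m=7$ and $\alpha_0=5.17$ from their analysis of colonoscopy data. A small amount of misspecification removes most of the advantage of a large group. With 50 nearly independent experts, a share of one tenth reduces the efficiency from $47.67$ to $8.41$.

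\begin{table}[ht]
\centering
\caption{Minimax ARE of the votes relative to the ground truth, computed from \eqref{eq:main}.}\label{tab}
\vspace{0.2cm}
\begin{tabular}{@{}rrrrrr@{}}
\toprule
$m$&$\alpha_0$&$\omega\to0$&$\omega=0.1$&$\omega=0.25$&$\omega=0.5$\\
\midrule
5&1&1.67&1.56&1.43&1.25\\
7&5.17&3.55&2.83&2.17&1.56\\
10&100&9.18&5.05&3.01&1.80\\
50&1000&47.67&8.41&3.76&1.96\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
The value of a labelling mechanism can be determined without a model for the posterior probabilities. In large samples it is given by the single number $V(Q)$, and does not depend on the class of rules. For Dirichlet-multinomial votes, the contribution of the Bayes error is divided by $\kappa$, while the contribution of misspecification remains. Up to universal constants the same description holds at every sample size, and with $\kappa_b$ in place of $\kappa$ under correlated errors.

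The results have several limitations. They concern two classes and expected error, and the classifiers are not computationally efficient. The exact limit is proved for a fixed class and $\Delta>0$; at $\Delta=0$, and under correlated errors, we have determined only the order of the regret. The least favourable distributions have posterior probabilities that vary irregularly with the features, so smoothness assumptions could make soft labels more valuable than \eqref{eq:main} indicates. Finally, it would be useful to attain the bound of Theorem~\ref{thm:finite} without knowledge of $\Delta$.

\end{document}
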